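# Multi-oriented quadratic variations near H = 1: the order of the information lost about the topothesy

Claude

*Autonomous unpublished manuscript*

**Abstract** The topothesy of an anisotropic fractional Brownian field can be estimated from multi-oriented quadratic variations, by an inversion that becomes unstable as the Hölder index $H$ approaches 1. We determine how far this instability can be reduced. We consider planar fields observed on an $N\times N$ grid, with a constant and known index $H\in(1/2,1)$ and a continuous positive topothesy. Take any finitely supported kernel that annihilates affine functions, and combine its squared increments linearly over all orientations, scales and positions. We prove that, for a set of angular harmonics with bounded gaps, the limiting fraction of Fisher information retained is at most $C(1-H)^2$, where $C$ does not depend on the kernel. Second-order differences attain this order. We then consider estimators that add up arbitrary functions of detrended image lines. Over Sobolev classes of smoothness $s>1/2$, their minimax squared $L^2$ risk is of order $\min\{1,((1-H)N)^{-4s/(2s+1)}\}$, uniformly in $N$ and $H$. For unrestricted estimators, the factor $1-H$ is absent. Finally, we give a pair of kernels that asymptotically loses no information.

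**Keywords** anisotropic fractional Brownian field · topothesy · quadratic variations · Fisher information · minimax risk · almost periodicity

## 1 Introduction

This paper is about the accuracy with which directional properties of a rough texture can be measured from its increments. We model the texture by a planar anisotropic fractional Brownian field (Bonami and Estrade, 2003) with spectral density
$$
f(w)=\tau(\arg w)\,|w|^{-2H-2}. \tag{1}
$$
The Hölder index $H$ describes roughness, and the topothesy $\tau$ describes anisotropy.

Richard (2017) estimates $\tau$ from multi-oriented quadratic variations. One kernel is rotated and rescaled by similarities preserving the lattice, the squared outputs are averaged, and $\tau$ is recovered by a penalized angular deconvolution. He observes that the deconvolution loses stability when $H$ is close to 1. In his Table 1, the error almost triples between the lowest and the highest range of $H$.

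For a fixed finite set of mono-directional variations, his Proposition 3 suggests an explanation. The topothesy is convolved with $|\cos|^{2H}$, and $\cos^2$ has only three nonzero Fourier coefficients. Several remedies remain conceivable. One could use all scales up to the image size and exploit their correlations, replace squares by other functions, or choose a two-dimensional kernel. It could also be that the image itself carries little information when $H$ is near 1.

Quadratic variations have mostly been studied as estimators of $H$ (Istas and Lang, 1997; Kent and Wood, 1997; Chan and Wood, 2000). For that purpose, planar kernels were compared by Zhu and Stein (2002), and estimators based on line transects were reviewed by Gneiting et al. (2012). Likelihood bounds for parametric fractional models were obtained by Cohen et al. (2013) and Brouste and Fukasawa (2018). The estimation of the angular function was addressed by Istas (2007) and, through variogram fitting, by Escande and Richard (2023). Richard (2016) selected kernels for testing isotropy. We know of no earlier bound on the information about $\tau$ that holds for all kernels, nor of a risk bound with the exact dependence on $1-H$.

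We prove such bounds when $H\in(1/2,1)$ is known and $\tau$ is continuous and positive. As in Richard's method, kernels must annihilate affine functions.

First, no choice of kernel removes the instability. For every kernel, there are harmonics of $\tau$ on which linear combinations of squared increments asymptotically retain a fraction $O((1-H)^2)$ of the Fisher information. The bound is explicit and independent of the kernel. The second-order kernel used by Richard is the best one, up to a constant, for this worst-case criterion (Theorem 1). The obstruction comes from almost periodicity: at suitably chosen harmonics, every planar kernel behaves like a mono-directional one.

Second, for statistics that are sums over detrended lines, the loss affects every harmonic of order at least 2, at every image size (Theorem 2). On Sobolev classes of smoothness $s>1/2$, it amounts to replacing the side $N$ of the image by $(1-H)N$. Unrestricted estimators suffer no such loss (Theorem 3).

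Last, we show that Theorem 1 does not extend to pairs of kernels. Adding increments on $2\times1$ rectangles recovers all the asymptotic information (Proposition 2), whereas adding the usual square increments does not.

Proofs are gathered in Appendix A.

## 2 Theoretical Framework

### 2.1 Model

We identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb Z^2$ with $\mathbb Z[i]$. An *angular function* is a real, continuous, $\pi$-periodic function. Throughout, we fix $A>1$ and assume that
$$
\tfrac12<H<1 \text{ is known},\qquad \tau \text{ is an angular function with } A^{-1}\le\tau\le A .
$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$.

Let $d\mu=(2\pi)^{-2}dw$. The field $Z$ is centered and Gaussian, with $Z(0)=0$ and
$$
\operatorname{Var}\Big(\sum_x\lambda_xZ(x)\Big)=\int_{\mathbb R^2}|\phi|^2f\,d\mu,\qquad \phi(w)=\sum_x\lambda_xe^{i\langle x,w\rangle},
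$$
whenever $\sum_x\lambda_x=0$. We call $\phi$ the transfer function of the combination. This is a submodel of that of Richard (2017), in which the asymptotic topothesy is $\tau$, up to a normalizing constant.

The image is $(Z(x/N))$ for $x\in\{1,\dots,N\}^2$, with $N\ge3$. After multiplication by $N^H$, it has the law of $(Z(x))$, which we use from now on. A *contrast* is a real combination of pixel values with $\sum\lambda_x=0$ and $\sum\lambda_xx=0$. Contrasts are unaffected by affine trends.

Let $\mathbb T=[-\pi,\pi)^2$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb T,\mu)$. Periodic functions on the plane have period lattice $2\pi\mathbb Z^2$. Put $\operatorname{Per}g=\sum_{k\in\mathbb Z^2}g(\cdot+2\pi k)$ and, for an angular function $\psi$,
$$
f_{z,\psi}(w)=\psi(\arg w)|w|^{-z-2},\qquad F_{z,\psi}=\operatorname{Per}f_{z,\psi},\qquad F=F_{2H,\tau}.
$$
The spectral density $F$ of the sampled field satisfies
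$$
c|\omega|^{-2H-2}\le F(\omega)\le C|\omega|^{-2H-2},\qquad\omega\in\mathbb T. \tag{2}
$$
We repeatedly use the identity $\int_{\mathbb T}h\operatorname{Per}g\,d\mu=\int_{\mathbb R^2}hg\,d\mu$ for periodic $h$.

### 2.2 Two Classes of Statistics

A *kernel* is a nonzero, finitely supported function $v:\mathbb Z^2\to\mathbb R$ with $\sum v[k]=0$ and $\sum v[k]k=0$. It is *mono-directional* if its support lies on a line. The basic example is the kernel $v_2$ with values $1,-2,1$ at $0,1,2$.

Richard's transform $T_u$ is multiplication by $u\in\mathbb Z[i]\setminus\{0\}$. The increments and their *symbols* are
$$
V_{v,u}[x]=\sum_kv[k]Z(x-uk),\qquad p_{v,u}(w)=\Big|\sum_kv[k]e^{i\langle uk,w\rangle}\Big|^2 .
$$

**Definition 1** For a family $\mathcal V$ of kernels, $\mathcal Q_N(\mathcal V)$ is the linear span of the constants and of all squares $V_{v,u}[x]^2$, $v\in\mathcal V$, that can be computed from the image.

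This class contains all multi-oriented quadratic variations of these kernels. The weights may depend on position, orientation, scale and $N$.

**Definition 2** A statistic is *line-additive* if it is a finite sum of square-integrable terms, each of which is a function of the contrasts supported on one straight line. We denote this class by $\mathcal L_N$.

It contains $\mathcal Q_N(\mathcal V)$ when all kernels of $\mathcal V$ are mono-directional. It also contains the power variations of these kernels, and sums of restricted log-likelihoods of lines.

### 2.3 Information and Efficiency

Let $\psi\ne0$ be an angular function. Let $I_N(\psi)$ be the Fisher information of the image at $t=0$ in the model $t\mapsto\tau+t\psi$. Write $\partial_\psi\mathbb ET$ for the derivative of $\mathbb E_{\tau+t\psi}T$ at $0$. Following Godambe (1960), we measure the information in a linear class $\mathcal C$ by
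$$
J_N(\mathcal C,\psi)=\sup_{T\in\mathcal C}\frac{(\partial_\psi\mathbb ET)^2}{\operatorname{Var}T},
$$
with $0/0=0$. Thus $1/J_N$ is the infimum of the variances of locally unbiased estimators of $t$ in $\mathcal C$. The Cramér–Rao inequality reads $J_N\le I_N$.

Set $\sigma_\psi=F_{2H,\psi}/F$, so that $|\sigma_\psi|\le A\|\psi\|_\infty$. Let $\Pi_{\mathcal V}$ be the orthogonal projection of $L^2(\mathbb T,\mu)$ onto the closed span of the functions $p_{v,u}F$, with $v\in\mathcal V$ and $u\neq0$.

**Proposition 1** *For every family $\mathcal V$ of kernels, as $N\to\infty$,*
$$
\frac{I_N(\psi)}{N^2}\to\frac12\|\sigma_\psi\|^2>0,\qquad
\frac{J_N(\mathcal Q_N(\mathcal V),\psi)}{N^2}\to\frac12\|\Pi_{\mathcal V}\sigma_\psi\|^2 .
$$
*Moreover, $J_N(\mathcal Q_N(\mathcal V),\psi)\le CN^2\|\Pi_{\mathcal V}\sigma_\psi\|^2$ for all $N$.*

We can therefore define the *efficiency*
$$
e(\mathcal V,\psi)=\lim_{N\to\infty}\frac{J_N(\mathcal Q_N(\mathcal V),\psi)}{I_N(\psi)}=\frac{\|\Pi_{\mathcal V}\sigma_\psi\|^2}{\|\sigma_\psi\|^2}.
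$$

It also limits smooth functions of a fixed vector $W$ of quadratic variations, such as regressions on log-variations. Indeed, suppose that $G$ is $C^1$ and that $G(W)$ is consistent for $t$ near $0$. Then $G(\mathbb E_{\tau+t\psi}W)=t$, so the linear part $T=\langle\nabla G(\mathbb EW),W\rangle$ has $\partial_\psi\mathbb ET=1$. Its variance is asymptotically at least $1/e(\mathcal V,\psi)$ times the Cramér–Rao bound.

## 3 Information Bounds

### 3.1 Arbitrary Kernels

By (2), the integral
$$
M_\alpha=\int_{\mathbb R^2}|w|^{-\alpha}F(w)^{-2}\,d\mu(w)
$$
is positive and finite for $2<\alpha<4H+6$. Since $H>1/2$, we may define
$$
\bar e(H,\tau)=1-\frac{M_{2H+6}^2}{M_{4H+4}\,M_8}<1. \tag{3}
$$

**Theorem 1** *Let $1/2<H<1$ and $A^{-1}\le\tau\le A$. Put $\psi_m(\theta)=\sqrt2\cos2m\theta$.*

*(i) For every kernel $v$ and every $\varepsilon>0$, the positive integers $m$ such that*
$$
e(\{v\},\psi_m)\le\bar e(H,\tau)+\varepsilon
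$$
*form an infinite set with bounded gaps. Moreover, $\bar e(H,\tau)\le C(1-H)^2$.*

*(ii) For every angular function $\psi\neq0$, we have $e(\{v_2\},\psi)\ge c(1-H)^2$.*

*Consequently,*
$$
c\,(1-H)^2\le\sup_v\ \inf_{\psi\ne0}\ e(\{v\},\psi)\le C\,(1-H)^2 . \tag{4}
$$

The supremum runs over kernels of every shape, size and order. Taking $\varepsilon=(1-H)^2$ and using Proposition 1, the harmonics of part (i) satisfy $J_N\le C(1-H)^2N^2$ for every $N$.

The proof constructs a signed spectral density to which all the variations of $v$ are blind. It is the real part of $e^{2im\arg w}|w|^{-2-z}$, where $z$ is a complex zero of an exponential sum attached to $v$ and $m$. Since $v$ annihilates affine functions, this sum vanishes at $z=2$ when $m=0$. By almost periodicity, it has zeros close to 2 for many other $m$. When $H$ is near 1, these invisible densities are close to the perturbation $f_{2H,\psi_m}$ that we want to detect.

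### 3.2 Line-additive Statistics

For statistics computed along lines, low harmonics are affected as well, and nonlinearity within each line does not help.

**Theorem 2** *Let $1/2<H<1$ and $A^{-1}\le\tau\le A$. If the angular function $\psi$ is orthogonal to $1$, $\cos2\theta$ and $\sin2\theta$, then for all $N$,*
$$
J_N(\mathcal L_N,\psi)\le C\,(1-H)^2N^2\,\|\psi\|_\infty^2 .
$$

## 4 Estimation of the Topothesy

### 4.1 Minimax Risks

We now estimate the whole function, and allow bias such as that produced by a penalty. Let $|\cdot|_2$ be the norm of $L^2([0,2\pi),d\theta/2\pi)$. We expand $\tau=\sum_j\tau_j\varphi_j$ in the orthonormal system
$$
\varphi_0=1,\qquad\varphi_{2m-1}=\sqrt2\cos2m\theta,\qquad\varphi_{2m}=\sqrt2\sin2m\theta .
$$
For $s>1/2$ and $R>0$, let
$$
\Theta=\Big\{\tau:\ A^{-1}\le\tau\le A,\ \sum_jj^{2s}\tau_j^2\le R^2\Big\}.
$$
For a class $\mathcal C$ of statistics, put
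$$
\mathcal R_N(\mathcal C)=\inf_{\hat\tau}\ \sup_{\tau\in\Theta}\ \mathbb E_\tau|\hat\tau-\tau|_2^2 ,
$$
where all Fourier coefficients of $\hat\tau$ must belong to $\mathcal C$. The integrability in Definition 2 is then required under each $\tau\in\Theta$. We write $\mathcal R_N$ when $\hat\tau$ is unrestricted.

**Theorem 3** *Let $s>1/2$. For all $N\ge3$ and $H\in(1/2,1)$,*
$$
\mathcal R_N(\mathcal L_N)\asymp\mathcal R_N(\mathcal Q_N(\{v_2\}))\asymp\min\Big\{1,\big((1-H)N\big)^{-\frac{4s}{2s+1}}\Big\},
$$
*whereas $\mathcal R_N\asymp N^{-\frac{4s}{2s+1}}$. The implied constants depend only on $A$, $R$ and $s$.*

In particular, along a sequence $H_N$, line-additive estimators can be uniformly consistent in mean square if and only if $(1-H_N)N\to\infty$.

Both upper bounds are attained by explicit estimators. The first combines tapered quadratic variations of $v_2$. The second uses empirical covariances of the discrete Laplacian of the image, so it is also insensitive to affine trends.

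### 4.2 A Second Kernel

A natural attempt to escape Theorem 2 is to add the square increments of Chan and Wood (2000), or the discrete Laplacian, as further kernels. This fails. For $\psi=\cos6\theta$, the bound of Theorem 2 remains valid when $\mathcal L_N$ is enlarged by the squared increments of all kernels whose symbols are invariant under a quarter turn. This is shown at the end of its proof.

A rectangle does succeed. Let $v_\square$ be the kernel with
$$
v_\square[0]=v_\square[2+i]=1,\qquad v_\square[2]=v_\square[i]=-1 .
$$

**Proposition 2** *For $1/2<H<1$, $A^{-1}\le\tau\le A$ and every angular function $\psi\neq0$, we have $e(\{v_2,v_\square\},\psi)=1$.*

## 5 Discussion

The instability reported by Richard (2017) comes from the choice of statistics, since the unrestricted minimax risk keeps the same order as $H\to1$. For linear combinations of the squared increments of one kernel, changing the kernel can improve the worst-case efficiency of $v_2$ by at most a constant factor. For line-additive estimators, no regularization that stays within the class improves the order in Theorem 3. These lower bounds also apply to larger models, for instance with unknown $H$. The upper bounds are proved only for the model (1) with known $H$.

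The condition that kernels annihilate affine functions is essential. Every quadratic form in contrasts is a linear combination of squared first differences, so our lower bounds do not cover variogram fitting. Nor do they cover arbitrary nonlinear functions of a growing number of variations.

Some questions remain open. For a general kernel, the harmonics in Theorem 1 may be high, and we have not determined their effect on the integrated risk. Proposition 2 is a limit for fixed $H$ and $\psi$, and does not say how many transforms are needed in practice. The best constants in (4) are also unknown.

## A Proofs

Three classical ideas are used below. Lemma 1 is an estimate of a Christoffel function, in the spirit of Máté et al. (1991). The study of dilated periodic functions through Dirichlet series goes back to Wintner and Beurling, and the use of almost periodicity for such series to Bohr; see Hedenmalm et al. (1997). The lower bound in Theorem 3 adapts the van Trees inequality (Gill and Levit, 1995).

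We write $\ell(\omega)=4-2\cos\omega_1-2\cos\omega_2$. By (2), the function $\ell^2F$ is continuous on the torus, bounded by $C$, and positive away from $0$.

### A.1 Preliminary Lemmas

Let $X=(X_1,\dots,X_{N^2-3})$ be an orthonormal basis of the contrasts, with transfer functions $\phi_j$. These form an orthonormal basis, in $L^2(\mathbb T,F\mu)$, of the space $\mathcal E_N$ of trigonometric polynomials with frequencies in $\{1,\dots,N\}^2$ that vanish at $0$ together with their gradient. Set
$$
K_N(\omega)=F(\omega)\sum_j|\phi_j(\omega)|^2=F(\omega)\sup\Big\{|\phi(\omega)|^2:\ \phi\in\mathcal E_N,\ \int_{\mathbb T}|\phi|^2F\,d\mu=1\Big\}.
$$

**Lemma 1** *We have $K_N\le CN^2$. For every real $g\in L^2(\mathbb T)$, $N^{-2}\int_{\mathbb T} g^2K_N\,d\mu\to\|g\|^2$.*

*Proof* Let $\phi$ be as in the supremum, so that $\int_{\mathbb R^2}|\phi(y)|^2|y|^{-2H-2}dy\le C$. Choose a Schwartz function $\rho$ with $\int e^{i\langle x,w\rangle}\rho(w)dw=1$ for $x\in[0,1]^2$. Then
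$$
\phi(\omega)=N^2\int_{\mathbb R^2}\phi(y)\rho(N(y-\omega))\,dy .
$$
Differentiating and applying the Cauchy–Schwarz inequality, we get
$$
|\partial^\beta\phi(\omega)|^2\le CN^{2+2|\beta|}(|\omega|+1/N)^{2H+2},\qquad|\beta|\le2 .
$$
If $|\omega|\ge1/N$, the case $\beta=0$ gives $|\phi(\omega)|^2\le CN^2|\omega|^{2H+2}$. If $|\omega|<1/N$, Taylor's formula at $0$ gives
$$
|\phi(\omega)|^2\le C|\omega|^4N^{4-2H}\le CN^2|\omega|^{2H+2}.
$$
With (2), this proves the first claim.

For $\omega_0\ne0$, use the test function
$$
\phi(\omega)=\ell(\omega)\sum_{x\in\{2,\dots,N-1\}^2}e^{i\langle x,\omega-\omega_0\rangle}\in\mathcal E_N .
$$
We have $|\phi(\omega_0)|^2=(N-2)^4\ell(\omega_0)^2$. By Fejér's theorem, $\int_{\mathbb T}|\phi|^2F\,d\mu\sim N^2(\ell^2F)(\omega_0)$. Hence $\liminf K_N(\omega_0)/N^2\ge1$, and so $\int_{\mathbb T}(1-K_N/N^2)_+\,d\mu\to0$.

Since $\int_{\mathbb T} K_N\,d\mu\le N^2$, it follows that $K_N/N^2\to1$ in $L^1$. The uniform bound and dominated convergence give the second claim. ∎

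For a real even $g\in L^2(\mathbb T)$, let $B_g$ be the real symmetric matrix with entries $\int_{\mathbb T}\phi_j\bar\phi_l\,gF\,d\mu$. Bessel's inequality gives
$$
\|B_g\|_{\rm HS}^2\le\int_{\mathbb T} g^2K_N\,d\mu. \tag{5}
$$
If the contrast $\lambda^TX$ has transfer function $\phi$, then
$$
\operatorname{Cov}\big((\lambda^TX)^2,X^TB_gX\big)=2\lambda^TB_g\lambda=2\int_{\mathbb T}|\phi|^2gF\,d\mu. \tag{6}
$$

**Lemma 2** *Let $T$ be a square-integrable function of $X$. Let $g\in L^2(\mathbb T)$ be real and even, with $\operatorname{Cov}(T,X^TB_gX)=0$. Then*
$$
(\partial_\psi\mathbb ET)^2\le\frac12\operatorname{Var}(T)\int_{\mathbb T}(\sigma_\psi-g)^2K_N\,d\mu. \tag{7}
$$
*Moreover,*
$$
2I_N(\psi)\le\min\Big\{N^2\|\sigma_\psi\|_\infty^2,\ \int_{\mathbb T}\sigma_\psi^2K_N\,d\mu+3\|\sigma_\psi\|_\infty^2\Big\}. \tag{8}
$$

*Proof* Complete $X$ by three variables into an orthonormal basis $\tilde X$ of the span of the pixel values $Z(x)=Z(x)-Z(0)$. Under $\tau+t\psi$, its covariance matrix is $\mathrm{Id}+t\tilde B$, where $\tilde B$ is defined like $B_{\sigma_\psi}$. The score at $t=0$ is
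$$
S=\tfrac12(\tilde X^T\tilde B\tilde X-\operatorname{tr}\tilde B),
$$
and $2I_N(\psi)=\|\tilde B\|_{\rm HS}^2$. Bessel's inequality, applied to each row, gives (8).

The Gaussian likelihood ratio is a smooth $L^2(\mathbb P_\tau)$-valued function of $t$ near $0$. Hence $\partial_\psi\mathbb ET=\operatorname{Cov}(T,S)$. Conditioning on $X$ and using the hypothesis, we obtain
$$
\partial_\psi\mathbb ET=\tfrac12\operatorname{Cov}(T,X^TB_{\sigma_\psi}X)=\tfrac12\operatorname{Cov}(T,X^TB_{\sigma_\psi-g}X).
$$
Since $\operatorname{Var}(X^TBX)=2\|B\|^2_{\rm HS}$, the Cauchy–Schwarz inequality and (5) give (7). ∎

Next, put $\kappa=2H+1\in(2,3)$. Let $\mathcal H$ be the Hilbert space of even periodic complex functions with
$$
\|h\|_{\mathcal H}^2=\int_{\mathbb R^2}|h(w)|^2|w|^{-2\kappa-2}dw<\infty .
$$
By periodization and (2), $c\|hF\|\le\|h\|_{\mathcal H}\le C\|hF\|$. For $k\in\mathbb Z[i]\setminus\{0\}$, the map $h\mapsto h(\bar k\,\cdot)$ sends $\mathcal H$ into itself and multiplies the norm by $|k|^\kappa$.

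For a kernel $v$, let $a[k]=\sum_lv[l]v[l+k]$. As $\sum_ka[k]=0$,
$$
p_{v,u}(w)=p_{v,1}(\bar uw)=\sum_{k\ne0}a[k]\big(\cos\langle uk,w\rangle-1\big). \tag{9}
$$
Define a bounded operator on $\mathcal H$ by $\Lambda_vh=\sum_{k\ne0}a[k]\,h(\bar k\,\cdot)$. For instance, $\Lambda_{v_2}h=2(h(2\,\cdot)-4h)$.

**Lemma 3** *The functions $\ell^2r$, with $r$ an even trigonometric polynomial, are dense in $\mathcal H$. The closed span in $\mathcal H$ of the symbols $p_{v,u}$, $u\neq0$, contains $\Lambda_v\mathcal H$.*

*Proof* If an even $g\in L^2(\mathbb T)$ is orthogonal to all the functions $\ell^2rF$, then all Fourier coefficients of $g\ell^2F$ vanish, so $g=0$. This proves the density.

For $h=\ell^2r$, we have $h=\sum_{u\ne0}\hat h(u)(\cos\langle u,\cdot\rangle-1)$, because $h(0)=0$. By (9), $\Lambda_vh=\sum_{u\ne0}\hat h(u)p_{v,u}$. The second claim follows by continuity. ∎

### A.2 Information Bounds

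*Proof (Proposition 1)* The function $\sigma_\psi$ is continuous away from $0$ on the torus, and $\sigma_\psi(\rho e^{i\theta})\to\psi(\theta)/\tau(\theta)$ as $\rho\to0$. Hence $\|\sigma_\psi\|>0$.

Take $g=\sigma_\psi-\Pi_{\mathcal V}\sigma_\psi$, which is real and even. By (6), every $T\in\mathcal Q_N(\mathcal V)$ satisfies the hypothesis of Lemma 2. Together with Lemma 1, this gives the bound for all $N$, as well as
$$
\limsup J_N/N^2\le\tfrac12\|\Pi_{\mathcal V}\sigma_\psi\|^2 .
$$

Conversely, let $p=\sum_jc_jp_j\neq0$ be a finite real combination of symbols of $\mathcal V$, and let $V_j$ be the corresponding increments. Put $T=\sum_x\sum_jc_jV_j[x]^2$, where $x$ runs over a square of side $N-O(1)$ on which all these increments are available. Then
$$
N^{-2}\partial_\psi\mathbb ET\to\int_{\mathbb T} pF\sigma_\psi\,d\mu .
$$
The $V_j$ are jointly stationary with bounded cross-spectral densities. By Wick's formula and Parseval's identity,
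$$
N^{-2}\operatorname{Var}T\to2\sum_{j,l}c_jc_l\sum_{x\in\mathbb Z^2}\operatorname{Cov}(V_j[x],V_l[0])^2=2\|pF\|^2 .
$$
Optimizing over $p$ gives the limit of $J_N/N^2$.

Finally, (8) and Lemma 1 give $\limsup I_N/N^2\le\frac12\|\sigma_\psi\|^2$. Each function $\ell^2(2+2\cos\langle k,\cdot\rangle)$ is the symbol of a kernel. By Lemma 3, the family of all kernels therefore satisfies $\Pi_{\mathcal V}\sigma_\psi=\sigma_\psi$. The inequality $I_N\ge J_N$ for that family completes the proof. ∎

The next two proofs share an estimate. Let $d_H(w)=\big||w|^{-2H-2}-|w|^{-4}\big|$. By the mean value theorem,
$$
d_H(w)\le2(1-H)\,\big|\log|w|\big|\,\max(|w|^{-3},|w|^{-4}).
$$
Thus $\operatorname{Per}(d_H)/F\le C(1-H)(1+|\log|\omega||)\,|\omega|^{2H-2}$ on $\mathbb T$, and so
$$
\|\operatorname{Per}(d_H)/F\|\le C(1-H)\qquad\text{for }3/4\le H<1. \tag{10}
$$

*Proof (Theorem 1)* **Step 1: invisible densities.** For an integer $m\ge0$, set
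$$
D_m(z)=\sum_{k\ne0}a[k]\,|k|^ze^{2im\arg k},\qquad
\Gamma_m(z)=\int_{\mathbb R^2}p_{v,1}(w)\,e^{2im\arg w}|w|^{-2-z}dw .
$$
The symbol is bounded, and is $O(|w|^4)$ at $0$. Hence $\Gamma_m$ is holomorphic in the strip $0<\operatorname{Re}z<4$. For $0<\operatorname{Re}z<2$, we can integrate (9) term by term in polar coordinates:
$$
\Gamma_m(z)=-D_m(z)\int_0^\infty\frac{1-\cos\rho}{\rho^{1+z}}\,d\rho\ \int_0^{2\pi}|\cos\theta|^ze^{2im\theta}d\theta .
$$
Subtracting $\rho^2/2$ on $(0,1)$ shows that the radial integral extends meromorphically to the whole strip, with only a simple pole at $z=2$. The angular integral is holomorphic in the strip, and vanishes at $z=2$ when $m\ge2$. For $m\ge2$, their product is thus holomorphic, and every zero of $D_m$ in the strip is a zero of $\Gamma_m$.

For such a zero $z$ and every $u$, the substitution $w'=\bar uw$ gives
$$
\int_{\mathbb R^2}p_{v,u}(w)\,e^{2im\arg w}|w|^{-2-z}dw=|u|^ze^{2im\arg u}\,\Gamma_m(z)=0. \tag{11}
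$$

**Step 2: zeros near 2.** We have $D_0(2)=-\Delta p_{v,1}(0)=0$. Also $D_0(0)=-a[0]<0$, so $D_0$ is not identically zero. Put
$$
\delta_m=\max\{|e^{2im\arg k}-1|:\ k\ne0,\ a[k]\ne0\}.
$$
Until the end of Step 3, let $m\to\infty$ along any sequence with $\delta_m\to0$. Then $D_m\to D_0$ locally uniformly. By Hurwitz's theorem, $D_m$ has a zero $z_m\to2$. Define
$$
g_m=\frac{\sqrt2}{F}\operatorname{Re}\operatorname{Per}\big(e^{2im\arg w}|w|^{-2-z_m}\big).
$$
The function $\operatorname{Per}(|w|^{-2-y})/F$ belongs to $L^2(\mathbb T)$ for $0<y<\kappa$, and $\kappa>2$. Hence $g_m$ is a real even element of $L^2(\mathbb T)$ for large $m$, and dominated convergence gives
$$
\|g_m-F_{2,\psi_m}/F\|\le\sqrt2\,\Big\|F^{-1}\operatorname{Per}\big|\,|w|^{-2-z_m}-|w|^{-4}\big|\Big\|\to0. \tag{12}
$$
By (11), $\Pi_{\{v\}}g_m=0$. Therefore, for every real $\lambda$,
$$
e(\{v\},\psi_m)\le\frac{\|\sigma_{\psi_m}-\lambda g_m\|^2}{\|\sigma_{\psi_m}\|^2}. \tag{13}
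$$

**Step 3: decoupling of aliases.** Let $q$ be a real function on $\mathbb R^2$ with $\operatorname{Per}|q|/F\in L^2(\mathbb T)$. We claim that
$$
\big\|\operatorname{Per}(q\cdot\psi_m\circ\arg)/F\big\|^2\to\int_{\mathbb R^2}q^2F^{-2}d\mu. \tag{14}
$$
Write $\theta_k(\omega)=\arg(\omega+2\pi k)$. The left side equals
$$
\sum_{k,l}\int_{\mathbb T}\frac{q(\omega+2\pi k)\,q(\omega+2\pi l)}{F(\omega)^2}\big[\cos2m(\theta_k-\theta_l)+\cos2m(\theta_k+\theta_l)\big]d\mu .
$$
This series is dominated by a convergent one, uniformly in $m$. The gradient of $\theta_k\pm\theta_l$ has modulus
$$
\big|(\omega+2\pi k)^{-1}\pm(\omega+2\pi l)^{-1}\big| .
$$
It is nonzero almost everywhere, except when $k=l$ and the sign is negative. Outside that case, the image of an absolutely continuous measure under the phase is absolutely continuous, so the term tends to $0$ by the Riemann–Lebesgue lemma. The remaining terms add up to the right side of (14).

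Apply (14) with $q=|w|^{-2H-2}-\lambda|w|^{-4}$ and with $q=|w|^{-2H-2}$. By (12) and (13),
$$
\limsup e(\{v\},\psi_m)\le\frac{M_{4H+4}-2\lambda M_{2H+6}+\lambda^2M_8}{M_{4H+4}}. \tag{15}
$$
The minimum of the right side over $\lambda$ is $\bar e(H,\tau)$.

**Step 4: conclusion of (i).** The sequence was arbitrary. So there exist $\delta>0$ and $m_0$ such that $e(\{v\},\psi_m)\le\bar e+\varepsilon$ whenever $m\ge m_0$ and $\delta_m<\delta$.

The condition $\delta_m<\delta$ describes the return times to a neighbourhood of the identity for a rotation of a finite-dimensional torus. Such a rotation is minimal on the closure of the orbit of the identity. Hence these times form an infinite set with bounded gaps.

For $H\ge3/4$, take $\lambda=1$ in the right side of (15). Since $M_{4H+4}\ge c$, (10) gives
$$
\bar e\le C\int_{\mathbb R^2}d_H^2F^{-2}d\mu\le C\|\operatorname{Per}(d_H)/F\|^2\le C(1-H)^2 .
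$$
For $H<3/4$, we simply have $\bar e<1<16(1-H)^2$.

**Step 5: proof of (ii).** Let $h=\sigma_\psi/F\in\mathcal H$ and $p=4h-h(2\,\cdot)$. By Lemma 3, $pF$ lies in the range of $\Pi_{\{v_2\}}$. Moreover $\|pF\|\le C\|hF\|=C\|\sigma_\psi\|$. By homogeneity of $f_{2H,\psi}$,
$$
\int_{\mathbb T} pF\sigma_\psi\,d\mu=\int_{\mathbb R^2}pf_{2H,\psi}\,d\mu=(4-4^H)\int_{\mathbb R^2}hf_{2H,\psi}\,d\mu=(4-4^H)\|\sigma_\psi\|^2 .
$$
As $4-4^H\ge1-H$, we get $\|\Pi_{\{v_2\}}\sigma_\psi\|\ge c(1-H)\|\sigma_\psi\|$. ∎

*Proof (Theorem 2)* For $H<3/4$, the claim follows from $J_N\le I_N$ and (8). Let $H\ge3/4$ and $g=F_{2,\psi}/F$. By (10),
$$
\|\sigma_\psi-g\|\le C(1-H)\|\psi\|_\infty .
$$
By Lemmas 1 and 2, it suffices to show that each term of a line-additive statistic is uncorrelated with $X^TB_gX$.

Fix a line with direction $e^{i\alpha}$. A contrast $\lambda^TX$ supported on it has $|\phi(w)|^2=q(\langle e^{i\alpha},w\rangle)$, where $q$ is even, bounded, and $O(t^4)$ at $0$. By (6),
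$$
\lambda^TB_g\lambda=\int_{\mathbb R^2}|\phi|^2f_{2,\psi}\,d\mu=\frac1{(2\pi)^2}\int_0^\infty\frac{q(\rho)}{\rho^3}d\rho\int_0^{2\pi}\cos^2(\theta-\alpha)\,\psi(\theta)\,d\theta=0 .
$$
Let $P$ be the orthogonal projection onto the space of these vectors $\lambda$. By polarization, $PB_gP=0$. As $PX$ and $X-PX$ are independent,
$$
\mathbb E[X^TB_gX\mid PX]=\operatorname{tr}((\mathrm{Id}-P)B_g),
$$
which is a constant. Thus every square-integrable function of $PX$ is uncorrelated with $X^TB_gX$, as required.

For the assertion of Section 4.2, let $\psi=\cos6\theta$. Then $f_{2,\psi}(iw)=-f_{2,\psi}(w)$, so $\int p\,f_{2,\psi}\,d\mu=0$ for every symbol with $p(iw)=p(w)$. By (6), the corresponding squared increments are also uncorrelated with $X^TB_gX$. ∎

### A.3 Minimax Risks

*Proof (Theorem 3)* In this proof, constants may also depend on $R$ and $s$. Put $n=(1-H)N$ for the two restricted problems, and $n=N$ for the unrestricted one. Let $L=\lceil n^{2/(2s+1)}\rceil$. Since $\mathcal Q_N(\{v_2\})\subset\mathcal L_N$, the restricted problems only require a lower bound for $\mathcal L_N$ and an upper bound for $\mathcal Q_N(\{v_2\})$.

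**Lower bounds.** Consider
$$
\tau=1+\sum_{j=3}^{L+2}t_j\varphi_j,\qquad|t_j|\le\alpha=c_0L^{-s-1/2}.
$$
As $s>1/2$, these functions belong to $\Theta$ when $c_0$ is small enough. Give the $t_j$ independent priors with density $\nu(t)=\alpha^{-1}\cos^2(\pi t/2\alpha)$ on $[-\alpha,\alpha]$. Then $\int\nu'^2/\nu=\pi^2/\alpha^2$.

Fix $j$ and all coordinates other than $t=t_j$. Let $T$ be the $j$th coefficient of an estimator of the class considered, with finite maximal risk, and let $b(t)=\mathbb E_tT$. Theorem 2 in the restricted case, and (8) in the unrestricted case, give $b'(t)^2\le Cn^2\operatorname{Var}_tT$. By integration by parts and the Cauchy–Schwarz inequality,
$$
1=\int b'\nu+\int(b-t)\nu'\le\Big(Cn^2+\frac{\pi^2}{\alpha^2}\Big)^{1/2}\Big(\int\mathbb E_t(T-t)^2\,\nu(t)dt\Big)^{1/2}.
$$
Since $n^2\le L^{2s+1}$, each of the $L$ coefficients has Bayes risk at least $cL^{-2s-1}$. The maximal risk is therefore at least
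$$
cL^{-2s}\ge c\min\{1,n^{-4s/(2s+1)}\}.
$$

**Upper bounds.** The constant estimator $1$ suffices if $n\le1$, or if $N$ is below a fixed constant. So assume that $n>1$ and that $N$ is large. Then $L\le2N^{2/(2s+1)}$.

*Step 1: angular averages.* Fix a smooth $\eta_0\ge0$ supported in $[1,2]$ with $\int\eta_0(\rho)\,d\rho/\rho=2\pi$. For $\delta\le1/2$, put $\eta(\rho)=\rho^{2H}\eta_0(\rho/\delta)$. Let $h_j^0$ be the periodic function equal to $\varphi_j(\arg\omega)\eta(|\omega|)$ on $\mathbb T$. In polar coordinates, $\int_{\mathbb T} h_j^0F\,d\mu$ is the $j$th coefficient of $\tau+U\tau$, where
$$
U\psi(\theta)=\frac1{2\pi}\int_0^\infty\eta(\rho)\sum_{k\ne0}f_{2H,\psi}(\rho e^{i\theta}+2\pi k)\,\rho\,d\rho .
$$
The unit disc centered at $2\pi k$ lies in an annulus of width 2 and mean radius $2\pi|k|$. The $L^2$ norm of $f_{2H,\psi}$ on this disc is thus at most $C|k|^{-5/2}|\psi|_2$. These bounds are summable, and $\int\eta^2\rho\,d\rho\le C\delta^4$. The Cauchy–Schwarz inequality gives $|U\psi|_2\le C\delta^2|\psi|_2$. We fix $\delta$, independently of $H$ and $N$, so that $U$ has norm at most $1/2$.

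*Step 2: truncation.* For $0\le j\le L$, the even function $r_j^0=h_j^0/\ell^2$ satisfies $\|r_j^0\|_{C^k}\le C_kL^k$ for all $k\geq 0$. Let $r_j$ be its Fourier sum over $|u|_\infty\le N/8$. Since $2/(2s+1)<1$, a large fixed $k$ gives
$$
\|r_j-r_j^0\|_{C^4}\le C_kL^kN^{6-k}\le CN^{-2}.
$$
Then $h_j=\ell^2r_j$ is a real even trigonometric polynomial, with frequencies $|u|_\infty\le N/4$. It satisfies
$$
\|r_j\|_\infty\le C,\qquad\|h_j-h_j^0\|_{C^4}\le CN^{-2},\qquad\Big|\int_{\mathbb T}(h_j-h_j^0)F\,d\mu\Big|\le CN^{-2}. \tag{16}
$$

In Steps 3 and 4, we construct statistics $y_j$ such that, for all $\tau\in\Theta$,
$$
\mathbb Ey_j=\int_{\mathbb T} h_jF\,d\mu,\qquad\operatorname{Var}y_j\le Cn^{-2}. \tag{17}
$$
Given these, let $P_L$ be the orthogonal projection onto the span of $\varphi_0,\dots,\varphi_L$, and put
$$
\hat\tau=(\mathrm{Id}+P_LU)^{-1}\sum_{j\le L}y_j\varphi_j .
$$
The inverse acts on that span and has norm at most 2. We also have
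$$
P_L(\tau+U\tau)=(\mathrm{Id}+P_LU)P_L\tau+P_LU(\tau-P_L\tau),
$$
and $|\tau-P_L\tau|_2\le RL^{-s}$. Hence (16) and (17) yield
$$
\mathbb E|\hat\tau-\tau|_2^2\le C\big(Ln^{-2}+LN^{-4}+L^{-2s}\big)\le Cn^{-4s/(2s+1)}.
$$

Both constructions use weights $\gamma[x]$ that sum to 1 and are proportional to $\gamma_0(x/N)$. Here $\gamma_0\ge0$ is a fixed nonzero smooth function supported in $(1/3,2/3)^2$. We have $\sum\gamma[x]^2\le CN^{-2}$. By Poisson summation, $\hat\gamma(\omega)=\sum_x\gamma[x]e^{i\langle x,\omega\rangle}$ satisfies $|\hat\gamma(\omega)|\le C_k(1+N|\omega|)^{-k}$ on $\mathbb T$, for every $k$.

*Step 3: the unrestricted estimator.* Let $Y$ be the stationary field obtained by filtering $Z$ with transfer function $\ell$. Let $Y_j$ be obtained with transfer function $\ell r_j$. Put
$$
y_j=\sum_x\gamma[x]\,Y[x]\,Y_j[x].
$$
This statistic involves only observed pixels, and has the mean required in (17). The spectral and cross-spectral densities of $(Y,Y_j)$ are bounded by $C$. By Wick's formula and Parseval's identity, the covariance sequence of $Y[x]Y_j[x]$ has absolute sum at most $C$. Thus $\operatorname{Var}y_j\le C\sum\gamma[x]^2\le CN^{-2}$.

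*Step 4: the estimator based on $v_2$.* Let $h$ be a real even trigonometric polynomial with $h(0)=0$ and frequencies $|u|_\infty\le N/4$. Put
$$
T(h)=-\frac12\sum_{u\ne0}\hat h(u)\sum_x\gamma[x]\big(Z(x+u)-2Z(x)+Z(x-u)\big)^2\in\mathcal Q_N(\{v_2\}).
$$
With $q_u=2-2\cos\langle u,\cdot\rangle$, we have $h=-\frac12\sum_{u\neq0}\hat h(u)q_u$ and
$$
q_u(\omega)q_u(\omega')=2q_u(\omega)+2q_u(\omega')-q_u(\omega+\omega')-q_u(\omega-\omega').
$$
Taking $\omega'=\omega$ and using the homogeneity of $f$, we find
$$
\mathbb ET(h)=(4-4^H)\int_{\mathbb T} hF\,d\mu .
$$
Wick's formula gives
$$
\operatorname{Var}T(h)=2\iint_{\mathbb T\times\mathbb T}|\hat\gamma(\omega-\omega')|^2\,b_h(\omega,\omega')^2\,F(\omega)F(\omega')\,d\mu\,d\mu, \tag{18}
$$
where $b_h(\omega,\omega')=2h(\omega)+2h(\omega')-h(\omega+\omega')-h(\omega-\omega')$.

For any even periodic $C^4$ function $h$ with $h(0)=0$, the function $b_h$ is even in each variable and vanishes when either variable is $0$. Taylor's formula gives $|b_h|\le C\|h\|_{C^4}|\omega|^2|\omega'|^2$. By (2),
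$$
b_h(\omega,\omega')^2F(\omega)F(\omega')\le C\|h\|_{C^4}^2. \tag{19}
$$

In (18), write $b_{h_j}=b_{h_j^0}+b_{h_j-h_j^0}$. By (16) and (19), the second part contributes at most $C\|\hat\gamma\|^2\le CN^{-2}$. For the first part, we split the domain according to the distance between $\omega$ and $\omega'$ on the torus.

- Where this distance exceeds $\delta/4$, we have $|\hat\gamma|\le CN^{-5}$. As $\|h_j^0\|_{C^4}\le CN^4$, (19) bounds the contribution by $CN^{-2}$.
- Where it is at most $\delta/4$, the function $b_{h_j^0}$ vanishes unless $|\omega|,|\omega'|\ge\delta/4$, because $h_j^0=0$ on the disc of radius $\delta$. On the remaining set, $F$ and $b_{h_j^0}$ are bounded by $C$. The contribution is again at most $C\|\hat\gamma\|^2\le CN^{-2}$.

Thus $\operatorname{Var}T(h_j)\le CN^{-2}$, and $y_j=T(h_j)/(4-4^H)$ satisfies (17). The coefficients of $\hat\tau$ are linear combinations of the $y_j$, so they belong to $\mathcal Q_N(\{v_2\})$. ∎

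### A.4 The Pair of Kernels

*Proof (Proposition 2)* Let $\mathcal S$ be the closed span in $\mathcal H$ of the symbols of $v_2$ and $v_\square$. Since $\sigma_\psi/F\in\mathcal H$, it suffices to prove that $\mathcal S=\mathcal H$.

Let $\Omega=\{1\le|w|<2\}\subset\mathbb T$. Let $\mathcal G$ be the Hilbert space of even functions with $G(2w)=4G(w)$, with the norm of $L^2(\Omega,\mu)$. Define
$$
\Phi h=\sum_{j\in\mathbb Z}4^{-j}h(2^j\,\cdot).
$$
For $j<0$, scaling gives $\|h(2^j\cdot)\|_{L^2(\Omega,\mu)}\le C2^{j\kappa}\|h\|_{\mathcal H}$. For $j\ge0$, this norm is at most $\|h\|\le C\|h\|_{\mathcal H}$, since doubling preserves the measure on the torus. As $\kappa>2$, the map $\Phi:\mathcal H\to\mathcal G$ is bounded.

*The map $\Phi$ is onto.* For $G\in\mathcal G$, let $h_G$ be the periodic function equal to $G\mathbf 1_\Omega$ on $\mathbb T$. On $\Omega$, the terms $j\le0$ of $\Phi h_G$ add up to $G$. The other terms have total norm at most $\sum_{j\ge1}4^{-j}\|G\|_{\mathcal G}=\|G\|_{\mathcal G}/3$. So $G\mapsto\Phi h_G$ is invertible.

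*Its null space lies in $\mathcal S$.* If $\Phi p=0$, put
$$
h=\sum_{j\ge0}4^{-j}p(2^j\,\cdot)=-\sum_{j<0}4^{-j}p(2^j\,\cdot).
$$
The first expression shows that $h$ is even and periodic. The second shows that its weighted norm is finite, because $\kappa>2$. Thus $h\in\mathcal H$ and $\Lambda_{v_2}h=-8p$. By Lemma 3, $p\in\mathcal S$.

By the open mapping theorem, $\Phi\mathcal S$ is therefore closed, and it remains to show that it is dense in $\mathcal G$. Fourier series in $(\log|w|,\arg w)$ show that the functions
$$
\chi_{l,m}(w)=|w|^{2+2\pi il/\log2}\,e^{2im\arg w},\qquad l,m\in\mathbb Z,
$$
span a dense subspace of $\mathcal G$. We show that each of them belongs to $\Phi\mathcal S$.

With $q_u$ as in Section A.3, $p_{v_2,u}=4q_u-q_u(2\,\cdot)$. The series defining $\Phi p_{v_2,u}$ telescopes to $4\langle u,w\rangle^2$. Hence $\Phi\mathcal S$ contains all quadratic forms, and in particular $\chi_{0,0}$ and $\chi_{0,\pm1}$.

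The formula defining $\Lambda_{v_\square}$ also makes sense on $\mathcal G$, and $\Phi\Lambda_{v_\square}=\Lambda_{v_\square}\Phi$. By Lemma 3 and surjectivity, $\Phi\mathcal S\supset\Lambda_{v_\square}\mathcal G$. For $v_\square$, the nonzero values of $a$ away from $0$ are $a[\pm2]=a[\pm i]=-2$ and $a[\pm2\pm i]=1$. Since $\chi_{l,m}$ is multiplicative, it is an eigenfunction of $\Lambda_{v_\square}$, with eigenvalue
$$
4\Big(5\,e^{i\pi l\log5/\log2}\,\operatorname{Re}\zeta^m-4-(-1)^m\Big),\qquad\zeta=\frac{2+i}{2-i}=\frac{3+4i}5 .
$$

Suppose that this eigenvalue is zero. Then the exponential is real, which forces $l=0$ because $\log5/\log2$ is irrational. It follows that $\zeta^m=1$ if $m$ is even, and $\zeta^m=\zeta^{\pm1}$ if $m$ is odd. The number $\zeta$ is not an algebraic integer, so it is not a root of unity. Hence $m\in\{0,\pm1\}$.

All the other $\chi_{l,m}$ thus lie in $\Lambda_{v_\square}\mathcal G$. We conclude that $\Phi\mathcal S=\mathcal G$. Since $\mathcal S$ contains the null space of $\Phi$, this gives $\mathcal S=\mathcal H$. ∎
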